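\documentclass[12pt,english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{When Does Voter Data Help Voters?\\
A Short Proof of the Senkov--Samsonov\\ Welfare Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Senkov and Samsonov (2024), two politicians promise a local public good out of a fixed budget. Letting them target individual voters raises voter welfare if the budget is below an explicit threshold and lowers it if the budget is above. We give a short, self-contained proof. One lemma replaces the separate existence and uniqueness arguments for the different scenarios and budgets, and the threshold comes from a linear equation. Like the original proof, ours concerns pure-strategy equilibria with promises that respect the budget. It covers all such equilibria, including those at the boundary between small and large budgets.

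\medskip
{\footnotesize\noindent\textbf{Keywords:} targeted spending; vote buying; voter welfare\\
\textbf{JEL Classification Numbers:} D72, H41.\par}
\end{abstract}

\newpage
\section{Introduction}

Why should the size of the budget decide whether voters gain from being targeted? \citet{SS} study an election in which an Incumbent and a Challenger promise a local public good. Informed politicians pick the recipients, while uninformed ones pick only how many there are. The main result of that paper, its Proposition 3, is that information helps voters when the budget $v\in(0,1]$ is below
\begin{equation}\label{threshold}
v^*=\frac{\alpha(\alpha+2)(\alpha+4)}{32+16\alpha-2\alpha^3}
\end{equation}
and hurts them when it is above. Here $\alpha\in(0,1)$ is the weight voters put on the good, strategies are pure, and no promise exceeds the budget.

The original proof verifies candidate equilibria for informed politicians in two budget ranges and then eliminates the remaining profiles in each range. It makes another round of elimination and verification for uninformed politicians. Finally, it leaves two inequalities between rational functions of $\alpha$ and $v$ to direct computation.

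We shorten the argument by examining incentives only once. Call a promise of the Incumbent \emph{safe} if the Challenger cannot beat it within the budget. Against an unsafe promise he has no best reply at all, because any victory can be had more cheaply. Against a safe promise every reply is a best reply. It remains only to count votes, and the count gives existence and the full set of equilibria together.

First, suppose that politicians are informed. The Incumbent has two ways to be safe. She can spend the entire budget on the Challenger's swing voters, or she can cover all of her own. She takes the cheaper way. The first beats the uninformed outcome for an evident reason: more voters get the good, and each of them values it more than the average voter does. The second gives voters a benefit that does not depend on the budget.

Next, suppose that politicians are uninformed. Safety now has a price $\sigma(v)$ that rises with the budget, and the benefit to voters is proportional to it. The threshold $v^*$ is the point at which this rising benefit crosses the constant one.

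Section \ref{sect-liter} credits the ideas we use. Section \ref{sect-model} sets out the model, Section \ref{sect-analysis} states the results, and Section \ref{sect-disc} compares them with the original statements. Appendix \ref{app-proofs} contains the proofs, and Appendix \ref{app-extension} applies the same argument when voters are uninformed as well.

\section{Literature}\label{sect-liter}

The closest work is \citet{SS}, which contains the only earlier proof we know of. The model, the equilibrium outcomes away from the boundary budget, and the threshold are theirs. So are the three deviations that we use: the Challenger trims a winning promise, he copies the Incumbent's offers to his supporters and adds a few voters, and the Incumbent matches his offers to her supporters. They also observe that an uninformed Incumbent must withstand the Challenger's full budget. Our contribution is to organize these ingredients around one lemma for both scenarios and to reduce the welfare calculation to the monotonicity of one function. We use none of their results as an input.

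The idea of a cheapest offer that a rival cannot overturn comes from the literature on vote buying, notably \citet{GS}. There, one buyer must guard against every counteroffer because she moves first. Here moves are simultaneous, and Lemma \ref{safe} shows that the Incumbent must do so nonetheless.

The reasoning behind that lemma is familiar from first-price auctions with complete information and a fixed tie-breaking rule; see \citet[Section 3.5]{Osborne}. A bidder who loses ties has no lowest winning bid. Finally, the treatment of untargeted promises as independent draws, which we take from Senkov and Samsonov, goes back to \citet{Myerson}.

\section{Model}\label{sect-model}

\subsection{Informed politicians}

Voters' positions $t$ are uniform on $[0,1]$, and $\mu$ denotes length. The Incumbent ($I$, she) and the Challenger ($C$, he) simultaneously name the sets $S_I,S_C\subseteq[0,1]$ of voters who will get the good if they win. Each set is a finite, possibly empty, union of closed intervals. We identify sets that differ in finitely many points. The \emph{cost} of the promise $S_i$ is $\mu(S_i)$.

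Voter $t$ receives
\begin{equation}\label{voter}
\begin{cases}
-(1-t)+\alpha(1-t)\,\mathbf 1(t\in S_I) & \text{if $I$ is elected,}\\
-t+\alpha(1-t)\,\mathbf 1(t\in S_C) & \text{if $C$ is elected,}
\end{cases}
\end{equation}
and supports the politician who gives her more. Indifferent voters have measure zero and play no role. The Incumbent is elected if her vote share is at least $\frac12$, and the Challenger is elected otherwise. The winner's payoff is the budget $v$ minus the cost of the winning promise. The loser's payoff is $0$.

\subsection{Uninformed politicians}

A promise is now a share $s_i\in[0,1]$, and its cost is $s_i$. At every position $t$, a fraction $s_i$ of voters is drawn into $S_i$. The two draws are independent, so a fraction $s_I(1-s_C)$ has an offer from the Incumbent alone and a fraction $s_C(1-s_I)$ from the Challenger alone. Voters see their offers before voting. The rest of the game is unchanged.

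\subsection{Social welfare of voters}

Welfare is the total of the payoffs \eqref{voter} over all voters. When the Incumbent wins, it equals $-\frac12+\frac{\alpha}{2}B$, where
\begin{equation}\label{benefit}
B=\begin{cases}
\int_{S_I}2(1-t)\,dt & \text{with informed politicians,}\\[2pt]
s_I\int_0^1 2(1-t)\,dt=s_I & \text{with uninformed politicians.}
\end{cases}
\end{equation}
We call $B$ the \emph{benefit}.

\subsection{Assumptions}

We maintain two assumptions throughout.

\begin{assumption}\label{as-param}
$0<\alpha<1$ and $0<v\le1$.
\end{assumption}

\begin{assumption}\label{as-budget}
A politician can only make promises that cost at most $v$.
\end{assumption}

The first is the parameter range of \citet{SS}. The second spells out their fixed budget. They do not list it formally, but their proof relies on it, and the welfare comparison is false without it (see Section \ref{sect-disc}).

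\subsection{Solution concept}

As in the original analysis, an equilibrium is a Nash equilibrium in pure strategies of the game between the two politicians.

\section{Analysis}\label{sect-analysis}

We begin by counting votes. Put
\[
\ell=\frac{\alpha}{2(2-\alpha)},\qquad r=\frac{\alpha}{2(2+\alpha)},\qquad
L=[\tfrac12-\ell,\tfrac12],\qquad R=[\tfrac12,\tfrac12+r].
\]
Then $0<r<\ell<\frac12$ and $r/\ell=1-4r$, so $r<\frac14$. By \eqref{voter}, a voter supports the Incumbent when $t$ exceeds a cutoff. The cutoff is $\frac12-\ell$ if the voter has an offer from the Incumbent alone, $\frac12+r$ if she has one from the Challenger alone, and $\frac12$ otherwise. Thus $L$ and $R$ are the swing voters. The Incumbent's vote share minus $\frac12$ is
\begin{align}
M&=\mu\big((S_I\setminus S_C)\cap L\big)-\mu\big((S_C\setminus S_I)\cap R\big)
&&\text{(informed),}\label{M-inf}\\
M&=\ell s_I(1-s_C)-r s_C(1-s_I)
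&&\text{(uninformed),}\label{M-uninf}
\end{align}
and she wins exactly when $M\ge0$. Her promise is \emph{safe} if it wins against every promise available to the Challenger.

\begin{lemma}\label{safe}
In either scenario, a pair of promises is an equilibrium if and only if
\begin{itemize}
\item[(a)] the Incumbent's promise is safe, and
\item[(b)] she has no cheaper promise that wins against the Challenger's promise.
\end{itemize}
In particular, the Incumbent wins in every equilibrium.
\end{lemma}

The proofs of this section's results are in Appendix \ref{app-proofs}. Condition (a) bounds the Incumbent's spending from below, and condition (b) bounds it from above. In both scenarios the two bounds meet, which gives the next two propositions.

\begin{proposition}\label{informed}
With informed politicians, an equilibrium exists. A pair of promises $(S_I,S_C)$ is an equilibrium if and only if $\mu(S_C\cap R)=\min\{v,r\}$ and one of the following holds:
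\begin{itemize}
\item[(i)] $v\le r$, $S_I\subseteq L$, and $\mu(S_I)=v$;
\item[(ii)] $v\ge r$ and $S_I=R$.
\end{itemize}
\end{proposition}

In case (i), each politician spends the whole budget on the other's swing voters, and exactly the targeted voters change sides. In case (ii), the Incumbent protects her own swing voters, and nobody changes sides.

For the uninformed scenario, define
\begin{equation}\label{sigma}
\sigma(x)=\frac{(1-4r)x}{1-4rx}=\frac{(2-\alpha)x}{2+\alpha-2\alpha x},\qquad 0\le x\le 1.
\end{equation}
The first expression shows that $\sigma$ is a strictly increasing map of $[0,1]$ onto itself, with $\sigma(x)<x$ for $0<x<1$.

\begin{proposition}\label{uninformed}
With uninformed politicians, $(s_I,s_C)=(\sigma(v),v)$ is the unique equilibrium.
\end{proposition}

The number $\sigma(x)$ is the Incumbent's cost of neutralizing a promise of size $x$. She gets a discount because the Challenger has more swing voters to lose than she does. We can now state the main result.

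\begin{proposition}[Senkov and Samsonov]\label{welfare}
Under Assumptions \ref{as-param} and \ref{as-budget}, compare any equilibrium with informed politicians to the equilibrium with uninformed politicians. Let $v^*$ be given by \eqref{threshold}. The social welfare of voters is strictly higher with informed politicians if $v<v^*$, the same if $v=v^*$, and strictly higher with uninformed politicians if $v>v^*$.
\end{proposition}

The uninformed benefit is $\sigma(v)$. The informed benefit exceeds $v$ in case (i) and equals $r(1-r)$ in case (ii). The cubic polynomials in \eqref{threshold} arise only from writing the solution of $\sigma(v)=r(1-r)$ in terms of $\alpha$.

\section{Discussion}\label{sect-disc}

Propositions \ref{informed}--\ref{welfare} correspond to the propositions with the same numbers in \citet{SS}, with three differences. First, we include the budget $v=r$, which their proofs omit and at which both kinds of informed equilibria exist. Second, for $v>r$ they state that $S_C=R$. In fact, the Challenger may promise any affordable set containing $R$, which has no effect on welfare. Third, their statement assigns $v=v^*$ to the informed side. The two welfare levels are equal there, so at that one point their ranking holds only weakly.

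Assumption \ref{as-budget} enters their proof of Proposition 2, which excludes $s_C<v$ and concludes that $s_C=v$. To see that it is needed, allow promises above the budget. Such a promise never pays more than $0$, while an affordable one never pays less. Hence our equilibria are exactly the equilibria of the enlarged game in which neither politician exceeds the budget. But that game also has equilibria in which the loser bluffs.

Take $r<v<v^*$, a range that is nonempty by the proof of Proposition \ref{welfare}. Since $\sigma(v^*)=r(1-r)<v$, there is an $x\in(v^*,1)$ with $\sigma(x)<v$. The pair $(s_I,s_C)=(\sigma(x),x)$ is then an equilibrium of the enlarged game. Indeed, the Incumbent earns a positive payoff and cannot win for less, while the Challenger can win only by spending more than $x>v$. Its benefit is $\sigma(x)>r(1-r)$, which reverses the ranking against the informed equilibrium $(R,R)$.

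\begin{thebibliography}{9}

\bibitem[Groseclose and Snyder(1996)]{GS}
Tim Groseclose and James M. Snyder, Jr.
\newblock Buying supermajorities.
\newblock \emph{American Political Science Review}, 90(2):303--315, 1996.

\bibitem[Myerson(1993)]{Myerson}
Roger B. Myerson.
\newblock Incentives to cultivate favored minorities under alternative electoral systems.
\newblock \emph{American Political Science Review}, 87(4):856--869, 1993.

\bibitem[Osborne(2004)]{Osborne}
Martin J. Osborne.
\newblock \emph{An Introduction to Game Theory}.
\newblock Oxford University Press, 2004.

\bibitem[Senkov and Samsonov(2024)]{SS}
Maxim Senkov and Arseniy Samsonov.
\newblock Should politicians be informed? Targeted benefits and heterogeneous voters.
\newblock arXiv:2401.04273, 2024.

\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

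\subsection{Proofs}\label{app-proofs}

\begin{proof}[Proof of Lemma \ref{safe}]
Fix the Incumbent's promise. Any winning promise of the Challenger has $M<0$, and hence a positive cost. Withdrawing it from a mass $\epsilon$ of voters changes $M$ by at most $\epsilon$, so a slightly cheaper promise also wins. This pays him strictly more than the original promise and, since it costs less than $v$, strictly more than losing. So if he can win, he has no best reply. If he cannot, every promise pays him $0$ and is a best reply. Thus he is best-replying exactly when (a) holds.

Given (a), the Incumbent wins with a nonnegative payoff, and only a cheaper victory would improve on it. So she is best-replying exactly when (b) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{informed}]
\emph{Condition (a) says that $R\subseteq S_I$ or $\mu(S_I\cap L)=v$.} If $R\subseteq S_I$, the second term of \eqref{M-inf} vanishes, so $M\ge0$. If $\mu(S_I\cap L)=v$, then
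\[
M\ge v-\mu(S_C\cap L)-\mu(S_C\cap R)\ge0.
\]
If neither holds, the Challenger can afford $S_I\cap L$ together with a short closed interval $J\subseteq R\setminus S_I$, and this promise gives $M=-\mu(J)<0$.

\emph{Condition (b) says that $\mu(S_I)\le\mu(S_C\cap R)$.} Indeed, the Incumbent obtains $M=0$ by promising $S_C\cap R$. Nothing cheaper wins, since a promise $S$ gives her
\[
M\le\mu(S\cap L)+\mu(S\cap R)-\mu(S_C\cap R)\le\mu(S)-\mu(S_C\cap R).
\]

Under (a) we have $\mu(S_I)\ge\min\{v,r\}\ge\mu(S_C\cap R)$, so (b) holds exactly when both inequalities are equalities. The safe promises that cost $\min\{v,r\}$ are those listed in (i) and (ii). Such a promise exists because $r<\ell$, and $S_C=[\frac12,\frac12+\min\{v,r\}]$ completes it to an equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{uninformed}]
Since $r/\ell=1-4r$, equation \eqref{M-uninf} reads $M/\ell=(1-4rs_C)s_I-(1-4r)s_C$. Thus the Incumbent wins exactly when $s_I\ge\sigma(s_C)$. Condition (a) therefore says that $s_I\ge\sigma(v)$, and (b) says that $s_I\le\sigma(s_C)$. As $s_C\le v$ and $\sigma$ is strictly increasing, both hold exactly when $s_C=v$ and $s_I=\sigma(v)$. This promise is affordable because $\sigma(v)\le v$.
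\end{proof}

\begin{proof}[Proof of Proposition \ref{welfare}]
The equation $\sigma(x)=r(1-r)$ is linear once its denominator is cleared. Its solution in $(0,1)$ is
\[
x=\frac{r(1-r)}{(1-2r)^2-4r^3}.
\]
Substituting $r=\alpha/(4+2\alpha)$ and multiplying above and below by $4(2+\alpha)^3$ turns the numerator into $\alpha(\alpha+2)(\alpha+4)$ and the denominator into $16(2+\alpha)-2\alpha^3$. So $x=v^*$. Also $v^*>r$, because the displayed denominator is positive and less than $(1-2r)^2<1-r$.

The Incumbent always wins, so it suffices to compare the benefits \eqref{benefit}. The uninformed benefit is $\sigma(v)$ by Proposition \ref{uninformed}. In case (i) of Proposition \ref{informed}, we have $v\le r<v^*$ and $2(1-t)\ge1$ on $S_I$. The informed benefit is then at least $v>\sigma(v)$, as required. In case (ii), the informed benefit is
\[
\int_{1/2}^{1/2+r}2(1-t)\,dt=r(1-r)=\sigma(v^*),
\]
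and $\sigma(v^*)-\sigma(v)$ has the sign of $v^*-v$.
\end{proof}

\subsection{Extension: uninformed politicians and voters}\label{app-extension}

\citet[Appendix B]{SS} also consider a version of the uninformed scenario in which recipients are drawn after the election. Each indicator $\mathbf 1(t\in S_i)$ in \eqref{voter} is then replaced by $s_i$. The same argument recovers their results for this version, with a correction at $v=r$, where they rank the informed scenario higher.

\begin{proposition}
In this version, $(s_I,s_C)=(v,v)$ is the unique equilibrium. Relative to it, welfare in every informed equilibrium is strictly higher if $v<r$ and strictly lower if $v>r$. At $v=r$, both rankings occur.
\end{proposition}

\begin{proof}
Voter $t$ gains $2t-1+\alpha(1-t)(s_I-s_C)$ from electing the Incumbent rather than the Challenger. This gain is strictly increasing in $t$ and has the sign of $s_I-s_C$ at $t=\frac12$. So the Incumbent wins exactly when $s_I\ge s_C$. Any winning promise of the Challenger can again be made cheaper and still win, which is the only property of the election that Lemma \ref{safe} uses. Conditions (a) and (b) now read $v\le s_I\le s_C$, so both promises equal $v$, as does the benefit. The informed benefit exceeds $v$ in case (i) of Proposition \ref{informed}, since $2(1-t)>1$ for $t<\frac12$. In case (ii), it is $r(1-r)<v$.
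\end{proof}

\end{document}
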